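# Excitation content of the Green's functions of the Calogero-Sutherland model at irrational coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** At rational coupling $\lambda$, the density and anyon field operators of the Calogero-Sutherland model create a bounded number of elementary excitations from the ground state. We find the asymptotic distribution of this number at every real $\lambda>0$, for intermediate states of bounded momentum. The result covers the density correlator, the retarded Green's function, and the fractionalized part of the advanced one. For $N$ particles, the number is set by the index at which a sum of independent exponential variables with means $\lambda/\|q\lambda\|^2$ first exceeds $\log N$. At irrational $\lambda$, states with boundedly many excitations carry a vanishing fraction of the weight. The typical number is always $O(\sqrt{\log N})$, and is of exactly this order for badly approximable $\lambda$. The same holds in the thermodynamic limit, with $N$ replaced by the inverse velocity resolution. Each rational selection rule dissolves over a range of couplings of width $(\log N)^{-1/2}$, with an explicit crossover law.

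## I. Introduction

Correlation functions of an interacting gas normally involve intermediate states with arbitrarily many excitations. The Calogero-Sutherland model (CSM) [1] is a celebrated exception. Random matrix methods first showed this at special couplings [2,3], and Jack polynomials extended it to integer and rational ones [4,5]. At $\lambda=p/q$ the density creates $q$ particles and $p$ holes, and the annihilation operator creates $q-1$ particles and $p$ holes.

Zirnbauer and Haldane (ZH) [6] treated the creation operator at $\lambda=1/2,1,2$. Besides an elementary one-particle term, they found for $\lambda\ne1$ a fractionalized term, an integral over the velocities of $q+1$ particles and $p$ holes. Serban, Lesage and Pasquier [7] carried this to all rational $\lambda$, and proved the ZH conjecture for integer $\lambda$.

How far can such formulas go? The integers $p,q$ jump wildly with $\lambda$ although the model is continuous in $\lambda$. Pham, Gabay and Lederer [8] raised this as an objection to the whole particle-hole picture. The finite-size form factors [4] show that no exact bound on the number of excitations remains at irrational $\lambda$, but they do not show where the weight lies. It might stay on a few excitations, giving a convergent series of ZH integrals. It might also spread to the order of $\sqrt N$ excitations that kinematics allows. We prove that neither happens, and give one law that holds uniformly at rational and irrational couplings.

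Our tool is Kerov's growth process for the $z$-measures on partitions [9,10]. The closest earlier result known to us is due to Borodin and Olshanski: at Jack parameter 1, the scaled rows of a nondegenerate $z$-measure decay geometrically [11]. No small divisors occur in that case. For general Jack parameter, Olshanski proved that the nondegenerate limit measures have full support [12], which does not decide how many rows are typically present.

Sects. II and III fix the definitions, and Sect. IV states the results. Sect. V gives the form factors, which Sect. VI relates to a growth process. The proofs are completed in Sect. VII, with three calculations placed in appendices.

## II. The Calogero-Sutherland model

On a ring of length $L$, with $\hbar$ and the mass set to one,

$$H=-\frac12\sum_i\partial_i^2+\sum_{i<j}\frac{\lambda(\lambda-1)\pi^2}{L^2\sin^2(\pi(x_i-x_j)/L)} .$$

Put $z_i=e^{2\pi ix_i/L}$. The eigenfunctions are $\Psi_0P_\nu(z)$, where $|\Psi_0|\propto\prod_{i<j}|z_i-z_j|^\lambda$. Here $\nu$ is a nonincreasing sequence of integers, and $P_\nu$ is the monic Jack Laurent polynomial with Macdonald's parameter $1/\lambda$. We write $\langle\cdot,\cdot\rangle_N$ for the $N$-particle scalar product with weight $|\Psi_0|^2$, normalized by $\langle1,1\rangle_N=1$.

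Up to a common shift, the Bethe quantum numbers form the set $I=\{\nu_i-i\}$. Since we want a lower bound, we count excitations as economically as possible. Choose an interval of integers $J$ that minimizes $|I\triangle J|$, breaking ties arbitrarily. The *particles* are the elements of $I\setminus J$, and the *holes* are those of $J\setminus I$. The *Fermi points* are the two half-integers bounding $J$.

For $\varepsilon\ge0$, let $n_{\rm p}$ and $n_{\rm h}$ count the particles and holes at distance at least $\varepsilon N$ from both Fermi points. Thus $\varepsilon$ is a velocity resolution, on the scale of the speed of sound, and $\varepsilon=0$ counts everything. Our large parameter is

$$\Lambda=\log\min(N,1/\varepsilon).$$

The limit $\Lambda\to\infty$ includes the thermodynamic limit followed by $\varepsilon\to0$.

## III. Operators and spectral weights

The anyon annihilation operator of [6,7] sends the symmetric factor $S$ of a wavefunction to a constant times $S(1,z)\prod_i(1-z_i^{\pm1})^\lambda$. The creation operator is its adjoint. The two signs are mirror images, so they give the same counts. We choose orientations so that the intermediate states are labelled by a partition $\kappa$ of size $m=|\kappa|$ and length $\ell(\kappa)\le N$.

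* **Density, $\rho$.** The weight of $\kappa\neq\emptyset$ is $|\langle P_\kappa,\sum_iz_i^m\rangle_N|^2/\|P_\kappa\|_N^2$.
* **Annihilation, $\psi$.** The weight is $|\langle P_\kappa,\prod_i(1-z_i)^\lambda\rangle_N|^2/\|P_\kappa\|_N^2$.
* **Creation, $\psi^\dagger$.** The weight of $\nu=(\kappa_1,\dots,\kappa_N,-n)$ is

$$\Big|\Big\langle P_\nu(1,z),\prod_i(1-z_i)^\lambda\Big\rangle_N\Big|^2\Big/\|P_\nu\|_{N+1}^2 .\tag{1}$$

In (1), $n$ fixes the velocity of the lone particle moving opposite to the others. We take any $n$ with $\alpha N\le n\le N/\alpha$, where $0<\alpha<1$ is fixed. The state $\kappa=\emptyset$ belongs to the elementary term of ZH. We keep the fractionalized term, $\kappa\ne\emptyset$. It vanishes at $\lambda=1$, so that value is excluded for $\psi^\dagger$.

To bound the momentum, fix a continuous $f\ge0$ on $[0,\infty)$, supported in $[0,b]$, with $f(0)>0$. Multiply each weight by $f(m/N)$ and normalize. This gives a probability measure $\omega$ on partitions.

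## IV. Statement of result

Let $\lfloor x\rceil=\lfloor x+\frac12\rfloor$ and $\|x\|=|x-\lfloor x\rceil|$. Take independent exponential variables $\tau_1,\tau_2,\dots$ with means

$$\mu_q=\lambda/\|q\lambda\|^2 ,$$

where $\tau_q=\infty$ if $q\lambda$ is an integer. Define

$$S_q=\tau_1+\dots+\tau_q,\qquad Q=\min\{q:S_q>\Lambda\}.$$

Let $n_0=0,-1,+1$ for $\rho,\psi,\psi^\dagger$ respectively.

**Theorem 1.** *For each of the three measures $\omega$, the total variation distance between the law of $(n_{\rm p},n_{\rm h})$ and the law of*

$$\big(Q+n_0,\ \lfloor Q\lambda\rceil\big)$$

*tends to zero as $\Lambda\to\infty$. The convergence is uniform in $n$, and in $\lambda$ on compact subsets of $(0,\infty)$.*

At fixed $\lambda=p/q$ in lowest terms, $\tau_q$ is the first infinite variable, and the known selection rules result. In general, put $q_*(x)=\min\{q:\mu_q>x\}$. This is a denominator of a continued-fraction convergent of $\lambda$.

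**Corollary 1.** *For $0<\eta<1$, the states with*

$$q_*(\eta\Lambda)\le n_{\rm p}-n_0\le q_*(\Lambda/\eta)\tag{2}$$

*have $\omega$-weight at least $1-5\eta-o(1)$. For fixed $\lambda$, the following hold in $\omega$-probability.*

1. *If $\lambda$ is irrational, then $n_{\rm p},n_{\rm h}\to\infty$.*
2. *Always $n_{\rm p}=O(\sqrt\Lambda)$. For no irrational $\lambda$ is $n_{\rm p}=o(\sqrt\Lambda)$.*
3. *If $\lambda$ is badly approximable, for instance a quadratic irrational, then $n_{\rm p}$ has exact order $\sqrt\Lambda$.*
4. *For almost every $\lambda$, and every irrational algebraic $\lambda$, $n_{\rm p}=\Lambda^{1/2+o(1)}$.*

By the first statement, no sector with finitely many velocities retains a positive fraction of $\omega$ at irrational coupling. The ZH form of the fractionalized term therefore extends to the rationals and no further, even as a series over such sectors.

Uniformity in $\lambda$ also shows how a selection rule is lost.

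**Corollary 2.** *Fix $p/q>0$ in lowest terms, and let $\lambda$ vary so that $\Lambda(q\lambda-p)^2/\lambda\to x\in(0,\infty)$. Let $E_j$ be independent exponentials of mean one. For each $k\geq1$, the weight of $(n_{\rm p}-n_0,n_{\rm h})=(kq,kp)$ tends to*

$$\mathbb P\Big(\sum_{j<k}E_j/j^2\le x<\sum_{j\le k}E_j/j^2\Big).$$

*In particular the rational rule keeps weight $e^{-x}$. The weight left over by all fixed $k$ equals $\sum_{j\in\mathbb Z}(-1)^je^{-j^2x}$, and lies on states with $n_{\rm p}$ of order $\sqrt\Lambda$.*

ZH close by considering the removal of $r$ particles, which creates $2r$ holes at $\lambda=2$. At irrational coupling this additivity fails.

**Theorem 2.** *Fix an irrational $\lambda$, an integer $r\ge2$, and distinct scaled positions $\theta_a=2\pi Nx_a/L$. Define $\omega$ as for $\psi$, from the state*

$$\psi_{x_1}\cdots\psi_{x_r}|0\rangle\ \propto\ \Psi_0\prod_{a=1}^r\prod_{i=1}^N(1-e^{-i\theta_a/N}z_i)^\lambda .$$

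*Then the convergence in Theorem 1 holds with $n_0=-r$. In particular, the asymptotic law of $n_{\rm h}$ does not depend on $r$.*

Below, $\lambda$ lies in a fixed compact set, and constants $C$ and error terms are uniform in $\lambda$ and $n$, except in Sect. VII F.

## V. Form factors

For a box $s=(i,j)$, and with $\kappa'$ the conjugate partition, put

$$c(s)=j-1-\lambda(i-1),\qquad h(s)=\kappa_i-j+\lambda(\kappa_j'-i)+1,\qquad h'(s)=h(s)-1+\lambda .$$

Let $H_\kappa$, $H'_\kappa$ and $[x]_\kappa$ be the products of $h$, $h'$ and $x+c$ over the boxes of $\kappa$. In $[0]'_\kappa$ the box $(1,1)$ is omitted. We use the standard formulas [13, VI.10]

$$\prod_i(1-z_i)^{-x}=\sum_\kappa\frac{[x]_\kappa}{H_\kappa}P_\kappa,\qquad \|P_\kappa\|_N^2=\frac{H_\kappa}{H'_\kappa}R_\kappa,\qquad R_\kappa=\frac{[\lambda N]_\kappa}{[\lambda N+1-\lambda]_\kappa},\tag{3}$$

with $R_\kappa=0$ when $\ell(\kappa)>N$.

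Let $r$ be the number of particles removed, so that $r=0$ for $\rho$ and $\psi^\dagger$, and $r=1$ for $\psi$. Set

$$W_\kappa=[-r\lambda]_\kappa^2/(H_\kappa H'_\kappa),$$

reading $[0]'_\kappa$ when $r=0$. By (3) and its derivative at $x=0$, the weights are $W_\kappa R_\kappa$ for $\psi$ and $m^2W_\kappa R_\kappa$ for $\rho$, as in [4,5]. For $\psi^\dagger$ we need a finite-size version of the contour integral proposed in [7]. It is proved in Appendix A.

**Lemma 1.** *Let $u=\lambda N+n$ and $\kappa\ne\emptyset$. The weight (1), divided by its value at $\kappa=\emptyset$, is $(\lambda-1)^2W_\kappa R_\kappa X_\kappa K_\kappa^2$, where*

$$X_\kappa=\frac{[u+\lambda]_\kappa[u+1]_\kappa}{[u]_\kappa[u+1-\lambda]_\kappa},\qquad 
K_\kappa=\frac{\Gamma(u+\lambda)}{\Gamma(u+1)}\oint\frac{d\zeta}{2\pi i}\,\frac{\Gamma(u-\zeta)}{\Gamma(u-\zeta+\lambda)}\,\frac{[\zeta+1-\lambda]_\kappa}{[\zeta+1]_\kappa}.$$

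*The contour encloses $-1,\dots,-\kappa_1$ and leaves $[u,\infty)$ outside.*

## VI. Mapping on a growth process

Suppose the box $s$ can be added to $\kappa$. Kerov's transition and cotransition probabilities are

$$\pi^+_\kappa(s)=\prod_{\rm row}\frac{h'}{h'+1}\prod_{\rm col}\frac h{h+\lambda},\qquad 
\pi^-_{\kappa+s}(s)=\frac1{m+1}\prod_{\rm row}\frac{h+1}h\prod_{\rm col}\frac{h'+\lambda}{h'} .\tag{4}$$

The products run over the boxes to the left of $s$ and above $s$, with hooks taken in $\kappa$. Kerov [9, Sects. 2, 6, 7] proved that $\pi^-$ sums to one over the removable boxes, and that

$$\sum_s\frac{\pi^+_\kappa(s)}{w-c(s)}=\frac1w\prod_{s\in\kappa}\Big(1+\frac{\lambda}{(w-c(s)-1)(w-c(s)+\lambda)}\Big).\tag{5}$$

(The right side telescopes to his product over corners.) Expansion at infinity gives

$$\sum_s\pi^+_\kappa(s)=1,\qquad \sum_s(c(s)+x)^2\,\pi^+_\kappa(s)=\lambda m+x^2 .\tag{6}$$

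Let $\kappa(t)$ be the Markov process that adds $s$ at rate $(c(s)-r\lambda)^2\pi_\kappa^+(s)/\lambda$. It starts from $\emptyset$ if $r\ge1$, and from a single box if $r=0$. This is Kerov's chain in continuous time; see [14] for Jack parameter 1.

By (6) the total rate is $m+r^2\lambda$. So $|\kappa(t)|$ is a linear birth process, independent of the sequence of diagrams visited. By (4),

$$W_\kappa\cdot{\rm rate}(\kappa\to\kappa+s)=(m+1)\,W_{\kappa+s}\,\pi^-_{\kappa+s}(s).$$

Induction shows that the visited diagram of size $m$ has law proportional to $W$, and that the sequence read backwards has transition probabilities $\pi^-$. It also gives $\sum_{|\kappa|=m}W_\kappa=(r^2\lambda)_m/m!$ for $r\geq1$, and $1/(\lambda m)$ for $r=0$. Hence

$$\mathbb P(\kappa(t)=\kappa)=\begin{cases}e^{-r^2\lambda t}(1-e^{-t})^mW_\kappa,&r\ge1,\\ \lambda m\,e^{-t}(1-e^{-t})^{m-1}W_\kappa,&r=0.\end{cases}\tag{7}$$

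In particular $e^{-t}|\kappa(t)|$ tends in law to a gamma variable, uniformly in $\lambda$. We shall compare $\omega$ with the process at time $T=\log N$.

The following construction is the key step. Give each box an independent exponential *workload* $\tau(s)$ of mean $\lambda/(c(s)-r\lambda)^2$. Let each addable box receive work at speed $\pi^+_\kappa(s)$, and add it when its workload is complete. By lack of memory this produces $\kappa(t)$. By (6), *the total work done up to time $t$ is exactly $t$*. This lets us bound arrival times without knowing how the work is shared.

## VII. Counting the excitations

Until Sect. VII F we take $r\in\{0,1\}$.

### A. Resonant boxes

For $q\ge1$, call $s_q=(q-r+1,\lfloor q\lambda\rceil+1)$ *resonant*. Since $|c(s_q)-r\lambda|=\|q\lambda\|$, we may identify $\tau(s_q)$ with $\tau_q$. The *quadrant* at a box consists of all boxes weakly below it and weakly to its right. Let $A_q$ be the quadrant at $s_q$. These quadrants decrease with $q$.

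**Lemma 2.** *The box $s_q$ is absent before time $S_q$. It is addable or present by time $S_{q-1}+U_q$, where $U_q$ increases with $q$ and $\mathbb EU_q\le Cq$.*

*Proof.* If $s_q$ is present, so are $s_1,\dots,s_{q-1}$, and work $S_q$ has been done.

Let $U_q$ be the total workload of the nonresonant boxes outside $A_q$, omitting the initial box if $r=0$. Until $s_q$ becomes addable, all work goes to boxes outside $A_q$. Their total workload is $S_{q-1}+U_q$.

In a row above $s_q$, the nonresonant values of $c-r\lambda$ have spacing 1 and modulus at least $1/2$. In a column to the left of $s_q$, from the row of $s_q$ downwards, they have spacing $\lambda$ and modulus at least $1/2$. Each of these $O(q)$ rows and columns contributes $O(1)$ to $\mathbb EU_q$. ∎

### B. Stability of the first passage

**Lemma 3.** *We have $q_*(x)\le\max(1,\sqrt{x/\lambda})$, and*

$$\mathbb P\big(q_*(\eta\Lambda)\le Q\le q_*(\Lambda/\eta)\big)\ge1-5\eta .$$

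*For $0<\gamma<1/4$, the probability that some $S_q$ lies within $2\gamma\Lambda$ of $\Lambda$ is at most $C\gamma^{1/5}$.*

*Proof.* The points $i\lambda$ with $0\le i<q_*(x)$ are $\sqrt{\lambda/x}$-separated in $\mathbb R/\mathbb Z$. This bounds $q_*(x)$. It also shows that the means $\mu_i$ with $i<q_*(x)$, in decreasing order, are at most

$$x,\ x,\ x/4,\ x/4,\ x/9,\ x/9,\ \dots\tag{8}$$

Thus $\mathbb ES_{q_*(x)-1}\le4x$. Also $\mathbb P(S_{q_*(x)}\le t)\le t/x$, since the last summand has mean greater than $x$. These two bounds give the second claim.

Put $q_-=q_*(\eta\Lambda)$ and $q_+=q_*(\Lambda/\eta)$. Outside an event of probability $10\eta$, we have $S_{q_--1}<\Lambda/2$ and $S_{q_+}>2\Lambda$. The last $S_q$ in the window, if there is one, then has $q_-\le q<q_+$.

For such $q$, the sum $S_q$ contains $\tau_{q_-}$, so its density is at most $1/(\eta\Lambda)$. It is therefore the last one in the window with probability at most $\mathbb E\min(\tau_{q+1},4\gamma\Lambda)/(\eta\Lambda)$. By (8), the sum over $q$ is at most

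$$\frac1\eta\Big(4\gamma+2\sum_{j\ge1}\min\Big(\frac1{\eta j^2},4\gamma\Big)\Big)\le\frac{4\gamma}\eta+\frac{8\sqrt\gamma}{\eta^{3/2}} .$$

Take $\eta=\gamma^{1/5}$. ∎

### C. Shape of the diagram

Put $d=e^{T-\Lambda}=\max(1,\varepsilon N)$.

**Lemma 4.** *Fix $0<\gamma<1/4$. With probability at least $1-C\gamma^{1/5}-o(1)$, we have $Q\le\Lambda^{2/3}$ and:*

*(a) $|\kappa(T)\cap A_Q|\le d\,e^{-\gamma\Lambda/2}$;*

*(b) in $\kappa(T)$, every row above $s_Q$ and every column to its left extends at least $d\,e^{\gamma\Lambda/3}$ boxes past $s_Q$.*

*Proof.* Lemma 3 with $\eta=\Lambda^{-1/4}$ gives $Q\le\Lambda^{2/3}$ with probability $1-o(1)$. Markov's inequality then gives $U_Q\le\gamma\Lambda$ with probability $1-o(1)$. By Lemmas 2 and 3, we may thus assume that $s_Q$ is addable throughout the time interval $[(1-\gamma)\Lambda,(1+\gamma)\Lambda]$.

For any quadrant $A$, the set $\kappa\cap A$ is a translated diagram, and its boxes have the same hooks as in $\kappa$. The factors in (4) that come from boxes outside $A$ are at most one for $\pi^+$, and at least one for $\pi^-$. So for $s\in A$,

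$$\pi^+_\kappa(s)\le\pi^+_{\kappa\cap A}(s),\qquad \pi^-_\kappa(s)\ge\frac{|\kappa\cap A|}{|\kappa|}\,\pi^-_{\kappa\cap A}(s).\tag{9}$$

(a) By (6) and (9), $|\kappa\cap A_q|$ increases at rate at most $|\kappa\cap A_q|+\|q\lambda\|^2/\lambda$. Suppose it is zero at time $t=(1+\gamma)\Lambda$. If $t\ge T$ it is zero at $T$. Otherwise its conditional expectation at $T$ is at most $Ce^{T-t}=Cde^{-\gamma\Lambda}$. Apply Markov's inequality and sum over $q\le\Lambda^{2/3}$.

(b) Let $\phi_A=|\kappa\cap A|/|\kappa|$, with $\phi_A(\emptyset)=0$. By (9), a backward step removes a box of $A$ with probability at least $\phi_A$. Hence $\phi_A$ is a supermartingale along the reversed sequence. With $t=(1-\gamma)\Lambda$, it follows that

$$\phi_A(\kappa(T))\ge e^{-\gamma\Lambda/4}\phi_A(\kappa(t))$$

except with probability $e^{-\gamma\Lambda/4}$. Impose this on the quadrants at the boxes directly above and directly to the left of each $s_q$ with $q\le\Lambda^{2/3}$. By (7), we also have $|\kappa(T)|\ge e^{T-t-\gamma\Lambda/4}|\kappa(t)|$ with probability $1-o(1)$.

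For $q=Q$, each such quadrant meets $\kappa(t)$, because $s_Q$ is addable. It therefore contains at least $de^{\gamma\Lambda/2}$ boxes of $\kappa(T)$. Subtracting the bound in (a) proves (b). ∎

**Lemma 5.** *Fix $\delta>0$. For large $\Lambda$, on the event of Lemma 4, the condition $\ell(\kappa(T))\le(1-\delta)N$ implies $(n_{\rm p},n_{\rm h})=(Q+n_0,\lfloor Q\lambda\rceil)$.*

*Proof.* Write $\kappa=\kappa(T)$, $s_Q=(i+1,j+1)$ and $k=|\kappa\cap A_Q|$. Try the sea $J_0=[-N,j-i-1]$. The sets $\{\kappa_a-a\}_{a\ge1}$ and $\{a-1-\kappa'_a\}_{a\ge1}$ partition $\mathbb Z$. So $I\triangle J_0$ consists of:

* $i$ particles and $j$ holes from the first rows and columns, at distance at least $de^{\gamma\Lambda/3}$ from the right Fermi point and $\delta N$ from the left one;
* for $\psi^\dagger$, one particle at distance at least $\alpha N$ beyond the left Fermi point;
* at most $2k$ points within distance $k$ of the right Fermi point.

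A minimizer $J$ has $|J\triangle J_0|\le2|I\triangle J_0|\le C\Lambda+4k$. This is much smaller than the distances in the first two items. Minimality then forces $J$ to have the same left Fermi point as $J_0$, and a right one within distance $k$. Otherwise, moving an endpoint one step back would reduce $|I\triangle J|$.

The points of the first two kinds are therefore counted. Those of the third kind occur only if $k\ge1$. In that case (a) gives $\varepsilon N=d>2k$, so no excitation in this region is counted. ∎

### D. Return to the spectral weights

Put $y=m/N$. By Sect. V and (7), $\omega$ has density $Z/\mathbb EZ$ with respect to the law of $\kappa(T)$, where

$$Z=f(y)\,(1-1/N)^{-m}R_\kappa\times\begin{cases}y&\text{for }\rho,\\1&\text{for }\psi,\\X_\kappa K_\kappa^2/y&\text{for }\psi^\dagger.\end{cases}$$

We show that $Z$ is essentially decided at early times, which have little influence on $Q$. Introduce the measure

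$$\sigma_t=e^{-t}\sum_{s\in\kappa(t)}\delta_{e^{-t}c(s)} .$$

Then $\sigma=\sigma_T$ has mass $y$ and support in $[-\lambda y,y]$. Appendices B and C prove two estimates:

$$\mathbb E\big[R_{\kappa(T)};\ y\le b,\ \ell>(1-\delta)N\big]\le \frac C{\log(1/\delta)}\qquad(1/N\le\delta\le1/2),\tag{10}$$

$$\mathbb E\Big|\int x^k\,d\sigma_T-\int x^k\,d\sigma_t\Big|\le C_ke^{-t/2}\qquad(t\le T,\ k\ge0).\tag{11}$$

*Step 1: $Z$ is close to a continuous function of $\sigma_T$.* Let $y\le b$ and $\bar u=u/N\ge\lambda+\alpha$. Expanding the logarithms of the box products, and using Stirling's formula with $\zeta=Nw$, gives up to $O(1/N)$

$$R_\kappa=\exp\int\frac{(\lambda-1)\,d\sigma}{\lambda+x},\qquad X_\kappa=\exp\int\frac{2\lambda\,d\sigma}{\bar u+x},$$

$$K_\kappa=\bar u^{\lambda-1}\oint\frac{dw}{2\pi i}\,(\bar u-w)^{-\lambda}\exp\Big(-\int\frac{\lambda\,d\sigma}{w+x}\Big).$$

The first formula requires $\ell\le(1-\delta)N$ with $\delta$ fixed. The other two hold for all $\ell\le N$, with a contour that surrounds $[-b-1,\lambda]$ at distance $\alpha/2$.

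On this contour, both the box product and its exponential limit are $1+O(y)$, and the term 1 integrates to zero. So $K_\kappa$ and its limit are $O(y)$, and $Z\le CR_\kappa$. For small $y$ the limit is $-\lambda y/\bar u+O(y^2)$. Thus $Z\ge1/C$ on a fixed small range $y_0\le y\le2y_0$, and (7) gives $\mathbb EZ\ge1/C$.

Now multiply $Z$ by

$$\chi=\Big(1-4\delta^{-2}\int(-x/\lambda-1+2\delta)_+\,d\sigma\Big)_+ .$$

This equals 1 if $\ell\le(1-2\delta)N$. For large $N$ it vanishes if $\ell>(1-\delta)N$. Where $\chi\neq0$, we may replace $x$ by $\max(x,-\lambda(1-\delta))$ in the formulas for $R_\kappa,X_\kappa,K_\kappa$.

Hence $Z\chi=F(\sigma_T)+o(1)$, where $F$ is jointly continuous in $\lambda$, $\bar u$ and the measure, and vanishes for mass at least $b$. Measures of mass at most $b+1$ on a fixed interval form a compact set, whose topology is given by the moments. So $F$ is bounded and uniformly continuous in the moments. By (10),

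$$\mathbb E|Z-F(\sigma_T)|\le C/\log(1/2\delta)+o(1).\tag{12}$$

By (11), $\mathbb E|F(\sigma_T)-F(\sigma_t)|\to0$ as $t\to\infty$, uniformly in $T\ge t$.

*Step 2: for fixed $t$, $Q$ is asymptotically independent of $F(\sigma_t)$.* Let $M=\lceil be^t\rceil$. Since $F(\sigma_t)=0$ once $\kappa(t)$ has $M$ boxes, $F(\sigma_t)$ is almost surely determined by the values $\min(\tau(s),t)$ in the $M\times M$ square.

For $s_q$ in this square, put $\tilde\tau_q=\tau_q-t$ if $\tau_q>t$, and otherwise let $\tilde\tau_q$ be a fresh independent copy of $\tau_q$. For all other $q$, put $\tilde\tau_q=\tau_q$. The new sequence has the original law and is independent of $F(\sigma_t)$. Moreover, inside the square,

$$\mathbb P(\tau_q\le t,\ \tilde\tau_q>\sqrt\Lambda)\le (t/\mu_q)\,e^{-\sqrt\Lambda/\mu_q}\le t/\sqrt\Lambda .$$

So with probability $1-o(1)$, no partial sum changes by more than $M(t+\sqrt\Lambda)$. By Lemma 3, the new first-passage index equals $Q$ with probability $1-o(1)$.

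*Proof of Theorem 1.* Let $B$ be any set of pairs. In $\mathbb E[Z;(n_{\rm p},n_{\rm h})\in B]$, replace $Z$ by $F(\sigma_T)$ using (12). Then replace the counts by $(Q+n_0,\lfloor Q\lambda\rceil)$ using Lemmas 4 and 5. Next replace $F(\sigma_T)$ by $F(\sigma_t)$, factorize by Step 2, and restore $Z$. The result is

$$\mathbb EZ\cdot\mathbb P\big((Q+n_0,\lfloor Q\lambda\rceil)\in B\big).$$

The errors are uniform in $B$. They vanish on taking $\Lambda\to\infty$, then $\gamma\to0$ and $t\to\infty$, and finally $\delta\to0$. Divide by $\mathbb EZ\ge1/C$. ∎

### E. Arithmetic consequences

*Proof of Corollary 1.* Theorem 1 and Lemma 3 give (2) and the bound $O(\sqrt\Lambda)$. For irrational $\lambda$ every $\mu_q$ is finite, so $q_*(x)\to\infty$.

Let $q<q'$ be consecutive convergent denominators, and put $x=\mu_q$. Then $q_*(x)=q'>1/(2\|q\lambda\|)=\frac12\sqrt{x/\lambda}$. Taking $\Lambda=x/\eta$ in (2), with $\eta<1/5$, excludes $o(\sqrt\Lambda)$.

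Finally, a bound $\|q\lambda\|\ge{\rm const}\cdot q^{-\beta}$ gives $q_*(x)\ge{\rm const}\cdot x^{1/(2\beta)}$. It holds with $\beta=1$ for badly approximable numbers. It holds with every $\beta>1$ for almost all numbers, and for algebraic irrationals by Roth's theorem. ∎

*Proof of Corollary 2.* Put $D=|q\lambda-p|$, which has order $\Lambda^{-1/2}$, and consider the indices $i\le1/(2D)$. If $q\nmid i$, then $\|i\lambda\|\ge1/(2q)$. These indices contribute total mean $O(\sqrt\Lambda)=o(\Lambda)$.

If $i=jq$, then $\|i\lambda\|=jD$, so $\tau_i=(\lambda/D^2)E_j/j^2$ with $\lambda/D^2\sim\Lambda/x$. This gives the limits for fixed $k$. It also gives

$$\mathbb P\big(Q>1/(2D)\big)\to\mathbb P\Big(\sum_{j\ge1}E_j/j^2\le x\Big)=\sum_{j\in\mathbb Z}(-1)^je^{-j^2x},$$

where the last equality is classical [15]. The upper bound $O(\sqrt\Lambda)$ from (2) is uniform in $\lambda$. ∎

### F. Removal of several particles

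*Proof of Theorem 2.* Use the growth process with the given $r$. The boxes $s_q$ now exist only for $q\ge r$. Omitting $\tau_1,\dots,\tau_{r-1}$ shifts the partial sums by a finite random variable that does not depend on $\Lambda$. Also $Q\ge r$ with probability $1-o(1)$. So Lemmas 4 and 5 and Step 2 remain valid, and we need only redo Step 1.

Let $\xi_a=e^{-i\theta_a/N}$ and $\Phi_\theta=\prod_{a,i}(1-\xi_az_i)^\lambda$. The Cauchy identity [13] gives $Z=f(y)(1-1/N)^{-m}R_\kappa|G_\kappa(\theta)|^2$, where

$$G_\kappa(\theta)=P_\kappa\Big(p_k=-\sum_a\xi_a^k\Big)\Big/P_\kappa(p_k=-r)$$

and the $p_k$ are the power sums. The denominator is $[-r\lambda]_\kappa/H'_\kappa$, which is nonzero because $\lambda$ is irrational.

Define $\|G\|^2=N^{-r^2\lambda}\sum_{m\le bN}W_\kappa R_\kappa|G_\kappa|^2$. For real $\theta$, Hölder's inequality and rotation invariance give $\|\Phi_\theta\|_N\le\|\Phi_0\|_N$. By Appendix B, $\|G(\theta)\|\le C$.

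The vector $G$ is a polynomial of degree at most $bN$ in each $\xi_a$. The maximum principle therefore gives $\|G(\theta)\|\le C\exp(b\sum_a|{\rm Im}\,\theta_a|)$ for complex $\theta$. By Cauchy's estimates, its Taylor series at $\theta=0$ converges in norm, uniformly in $N$. So we may replace $G$ by a Taylor polynomial, at an arbitrarily small $L^1$ cost in $Z$.

The binomial formula of Okounkov and Olshanski [16] reads

$$\frac{P_\kappa(1+x_1,\dots,1+x_M)}{P_\kappa(1^M)}=\sum_\mu P^*_\mu(\kappa)\,\frac{H'_\mu\,P_\mu(x)}{H_\mu\,[\lambda M]_\mu}.$$

Here $P_\mu^*$ is a shifted symmetric polynomial of degree $|\mu|$, independent of $M$. It is thus a polynomial in the sums $\sum_{s\in\kappa}c(s)^k$, of degree at most $|\mu|$ when the $k$-th sum has weight $k+1$.

Written in power sums, both sides are rational in $M$. We may therefore put $M=-r$ and $p_k(x)=-\sum_a(\xi_a-1)^k$. The term of $G_\kappa$ of degree $j$ in $\theta$ is then $N^{-j}$ times a fixed combination of the $P^*_\mu(\kappa)$ with $|\mu|\le j$. Up to $O(1/N)$, this is a polynomial in the moments of $\sigma_T$. So the approximation of Step 1 applies.

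It remains to bound $\mathbb EZ$ from below. The sum $\sum_{|\kappa|=m}W_\kappa|G_\kappa|^2$ is the coefficient of $w^m$ in $\prod_{a,a'}(1-w\xi_a\bar\xi_{a'})^{-\lambda}$. This is a positive combination of phases $e^{iO(y)}$. For small $y$ it is at least half its value at $\theta=0$, and $\mathbb EZ\ge1/C$ follows as before. ∎

## VIII. Conclusion

Finite fractionalization in the CSM is a resonance effect. A cloud of $q$ particles and $p=\lfloor q\lambda\rceil$ holes misses neutrality by the charge $q-p/\lambda$. It persists over a range of logarithmic scales of mean length $\lambda/(q\lambda-p)^2$, and then gives way to a larger cloud. At rational coupling one of these ranges is infinite, which is why the ZH integrals are finite-dimensional. At irrational coupling none is. A ring of $N$ particles resolves $\lambda$ near a given rational only to about $(\log N)^{-1/2}$, and this reconciles the selection rules with continuity in $\lambda$.

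Our lower bound concerns expansions in elementary excitations, and does not exclude integral formulas of another kind. We have also not treated the particle-hole operator $\psi_x^\dagger\psi_y$ with $x\ne y$. For it we expect an independent copy of $Q$ at each Fermi point, but have not proved this.

## Appendix A: Proof of Lemma 1

We start from the branching sum of [7] and reduce it by a Karlsson-Minton type summation; compare [17]. By continuity we may take $\lambda$ irrational.

The branching rule [13, VI.6, VI.7, VI.10] is $P_\kappa(1,z)=\sum_\mu\beta_{\kappa/\mu}P_\mu(z)$, summed over horizontal strips $\kappa/\mu$. The coefficient $\beta_{\kappa/\mu}$ is the product of $(h'/h)_\mu\,(h/h')_\kappa$ over the boxes in the columns that miss the strip.

Apply this to $\nu$ after adding $n$ to every part. By (3) and orthogonality, only $\mu$ with nonnegative parts contribute to (1). The product of $h'/h$ over the $n$ added columns, divided by its value at $\kappa=\emptyset$, is

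$$g_\kappa=\frac{[u]_\kappa}{[u+1-\lambda]_\kappa R_\kappa}.$$

So the scalar product in (1) is $B_\kappa/g_\kappa$, where

$$B_\kappa=\sum_\mu\beta_{\kappa/\mu}\frac{[-\lambda]_\mu[u]_\mu}{H'_\mu[u+1-\lambda]_\mu}.$$

By (3), the squared norm of $P_\nu$, divided by its value at $\kappa=\emptyset$, is $H_\kappa[u+\lambda]_\kappa/(H'_\kappa\,g_\kappa[u+1]_\kappa)$. The lemma thus reduces to

$$B_\kappa=(\lambda-1)\,\frac{[0]'_\kappa[u+\lambda]_\kappa}{H'_\kappa[u+1-\lambda]_\kappa}\,K_\kappa .\tag{A1}$$

Let $k=\kappa_1$, and let $y_j=j-1-\lambda(\kappa'_j-1)$ be the value of $c$ at the bottom of column $j$. Let $V$ be the set of columns that meet $\kappa/\mu$, and put $\Delta(y)=\prod_{i<j}(y_j-y_i)$. We claim that

$$\beta_{\kappa/\mu}\frac{H'_\kappa}{H'_\mu}=\frac{\Delta(y+1_V)}{\Delta(y)}\prod_{i\in V}(k-1+\lambda-y_i).\tag{A2}$$

A column $j\notin V$ contributes $\prod h_\kappa/h_\mu$ to the left side. This telescopes to $\prod_{i\in V,\,i>j}(y_i-y_j+1)/(y_i-y_j)$.

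A column $i\in V$ contributes $\prod h'_\kappa/\prod h'_\mu$. Its top box in $\kappa$ gives $k-1+\lambda-y_i$. Pairing row $a+1$ of $\kappa$ with row $a$ of $\mu$, the rest telescopes to $\prod_{j\notin V,\,j>i}(y_j-y_i-1)/(y_j-y_i)$. This proves (A2).

If $V$ does not come from a horizontal strip, then some $i\in V$ has $i+1\notin V$ and $y_{i+1}=y_i+1$. The right side of (A2) then vanishes. We may therefore sum over all $V\subset\{1,\dots,k\}$. Multilinearity of the determinant gives

$$B_\kappa=\frac{[-\lambda]_\kappa[u]_\kappa}{H'_\kappa[u+1-\lambda]_\kappa\prod_i(y_i-\lambda)(y_i+u)}\cdot\frac{\det[(\mathcal Dy^{j-1})(y_i)]_{i,j=1}^k}{\Delta(y)},\tag{A3}$$

where

$$(\mathcal D\varphi)(y)=(y-\lambda)(y+u)\varphi(y)-(y-\lambda-k+1)(y+u+1-\lambda)\varphi(y+1).$$

The polynomial $\mathcal Dy^{j-1}$ has degree $j$ and leading coefficient $\lambda+k-1-j$. The product of these coefficients is $(\lambda-1)_k$.

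On polynomials, define the functional

$$\mathcal L\varphi=\oint\frac{d\zeta}{2\pi i}\,\frac{\Gamma(u-\zeta)\,\varphi(\lambda-1-\zeta)}{\Gamma(u-\zeta+\lambda)\,(\zeta+1)_k}.$$

Then $\mathcal L\mathcal D\varphi=0$, because the integrand is $\Omega(\zeta)-\Omega(\zeta+1)$ with

$$\Omega(\zeta)=\frac{\Gamma(u+1-\zeta)\,\varphi(\lambda-\zeta)}{\Gamma(u+\lambda-\zeta)\,(\zeta+1)_{k-1}} .$$

The residue sum for $\mathcal L1$ is a divided difference of order $k-1$ of the gamma ratio. It equals

$$\mathcal L1=\frac{(\lambda)_{k-1}\,\Gamma(u+1)}{(k-1)!\;\Gamma(u+k+\lambda)} .$$

Now evaluate the polynomials $1,\mathcal D1,\dots,\mathcal Dy^{k-1}$ at the points $x,y_1,\dots,y_k$. The resulting determinant is $(\lambda-1)_k\Delta(y)\prod_i(y_i-x)$. Apply $\mathcal L$ in $x$, and use

$$\frac{\prod_i(y_i+\zeta+1-\lambda)}{(\zeta+1)_k}=\frac{[\zeta+1-\lambda]_\kappa}{[\zeta+1]_\kappa}.$$

This shows that the last factor in (A3) is $(\lambda-1)(k-1)!\,(u+\lambda)_kK_\kappa$. Finally, column by column,

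$$\frac{[u]_\kappa(u+\lambda)_k}{\prod_i(y_i+u)}=[u+\lambda]_\kappa,\qquad \frac{[-\lambda]_\kappa(k-1)!}{\prod_i(y_i-\lambda)}=[0]'_\kappa ,$$

and (A1) follows. ∎

## Appendix B: Holes near the far Fermi point

Put $\tilde R_\kappa=[\lambda N]_\kappa/[\lambda N+\frac12-\lambda]_\kappa$ for $\ell\le N$, and zero otherwise. Every box contributes a factor greater than one to $\tilde R_\kappa/R_\kappa$. If $\ell>(1-\delta)N$, the first column alone gives

$$\tilde R_\kappa/R_\kappa\ge1+\sum_{i\le\ell}\frac1{1+2\lambda(N-i)}\ge\frac{\log(1/\delta)}C .$$

By (7), estimate (10) will follow from

$$\sum_{m>N/2}W_\kappa\tilde R_\kappa\le CN^{r^2\lambda}.\tag{B1}$$

We use Gauss's summation for the Jack hypergeometric series ${}_2F_1(x,x;\lambda N+\frac12-\lambda;1^N)$ [18]. For $x\le0$ and $c_j=\frac12+\lambda j$, it states that

$$\sum_\kappa\frac{[x]_\kappa^2}{H_\kappa H'_\kappa}\tilde R_\kappa=\prod_{j=0}^{N-1}\frac{\Gamma(c_j)\Gamma(c_j-2x)}{\Gamma(c_j-x)^2}.$$

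Since $(\log\Gamma)''(w)\le1/w+1/w^2$ for $w>0$, the product is at most $\exp\big(x^2(\lambda^{-1}\log N+C)\big)$.

For $r\ge1$, take $x=-r\lambda$. This proves (B1). It also gives $\|\Phi_0\|_N^2=\sum W_\kappa R_\kappa\le CN^{r^2\lambda}$, as used in Sect. VII F.

For $r=0$, subtract 1, divide by $x^2$ and let $x\to0$. Fatou's lemma gives $\sum_{m\ge1}W_\kappa\tilde R_\kappa\le\lambda^{-1}\log N+C$. For $m\le N/2$ we have $\tilde R_\kappa\ge1-Cm/N$ and $\sum_{|\kappa|=m}W_\kappa=1/(\lambda m)$. These terms contribute at least $\lambda^{-1}\log N-C$, and subtracting them gives (B1). ∎

## Appendix C: Moments of the contents

Estimate (11) is a quantitative version, for our process, of convergence to the Thoma simplex [19]. Put $F_k=\sum_{s\in\kappa}c(s)^k$ and $M_k=\sum_s\pi^+_\kappa(s)c(s)^k$.

Expand the product in (5) in powers of $1/w$, using $|c(s)|\le Cm$. Single boxes contribute $\lambda(k+1)F_k+O(m^k)$ to the coefficient of $w^{-k-2}$. Products over $j\ge2$ boxes contribute $O(m^jm^{k+2-2j})=O(m^k)$. Thus

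$$M_{k+2}=\lambda(k+1)F_k+O(m^k),\qquad M_1=0,\qquad M_0=1 .$$

The drift of $F_k$ under the growth process is therefore

$$\lambda^{-1}M_{k+2}-2rM_{k+1}+r^2\lambda M_k=(k+1)F_k+O\big((1+m)^k\big).$$

Its jumps are $O((1+m)^k)$ and occur at rate $m+r^2\lambda$. By (7), $\mathbb E(1+|\kappa(t)|)^j=O(e^{jt})$ for every $j$.

So $\int x^kd\sigma_t=e^{-(k+1)t}F_k$ is a martingale plus a drift term. The drift has expected modulus $O(e^{-t})$, and the expected quadratic variation of the martingale grows at rate $O(e^{-t})$. Integrating from $t$ to $T$ proves (11). ∎
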